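\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Average Age of Buffered Priority Streams:\\ A Proof by Counting Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the system in which $N$ independent Poisson streams of equal
rate share one exponential server under preemptive priorities, and each
stream keeps only its latest packet. Maatouk, Assaad and Ephremides found
the average Age of Information (AoI) of every stream by solving the
equations of a Stochastic Hybrid System (SHS). We give a short direct proof
of their theorem, with one misprint corrected, for every priority level and
all positive arrival and service rates. Each term of their formula is the
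mean time that a birth--death chain spends in one state before a fresh
packet is delivered, and their recursion follows by counting the upward and
downward jumps of that chain. The proof also removes the continued
fractions from the formula and gives an explicit expression for the average
age.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} Age of Information \cite{KYG} is the time elapsed
since the newest update held by a monitor was generated. It is a natural
performance measure whenever decisions rest on remote observations, as in
sensing and control. Its average can be laborious to compute, since the
delay of an update and the gaps between deliveries are usually dependent.

In \cite{YK}, Yates and Kaul introduced the SHS method for the AoI, which
reduces the average age in a finite Markovian system to linear equations.
With this method, Yates showed in \cite{Yates} that the source and each
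server of a preemptive memoryless line network contribute additively to the
average age. Other works relate the age to a passage time. For gossip
networks, a link with first passage percolation was established in
\cite{MM} and used in \cite{MU} to give short proofs of moment identities.
Absorbing Markov chains have been used to obtain age distributions in
queues (e.g. \cite{AU}). Closest to our starting point is the observation
that the stationary age has the law of the forward time until a newly
generated update is delivered. It is stated, for example, by Cao
\cite[eq.~(20)]{Cao}, who uses it to bound the age in slotted
First-Come-First-Served (\textbf{FCFS}) queues.

Priorities among streams were studied in \cite{KY,NNT}. Later work treats
the peak age \cite{XG} and non-preemptive service with time-varying rates
\cite{KLU}. In \cite{MAE}, Maatouk, Assaad and Ephremides gave each stream
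a buffer for its preempted packet. Their main result
\cite[Theorem~2]{MAE} is the average age of a stream that has $i$ streams
above it. Their proof, the only one we know of, invokes the SHS theorem for
a model with fake updates and $3i+2$ transitions. It then solves $2(i+1)$
linear equations by two backward inductions, the second of which produces
continued fractions. Can the formula instead be read off a sample path? We
show that it can. We keep the birth--death chain of \cite{MAE} and apply
the forward description of the age to each of its states separately. The
terms of the formula become mean occupation times, and the classical count
of crossings of a cut (see \cite[Ch.~1]{Kelly}) gives their recursion in
one step. No SHS equations are set up, and the age of the buffered packet
is never tracked. The sum that contains the continued fractions turns out
to be a single stationary probability divided by the arrival rate.

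Section II recalls the model, and Section III contains the proof. Section
IV checks the explicit formula against the values reported in \cite{MAE},
and Section V concludes.

\section{System Model}
The model is that of \cite{MAE}. Streams $1,\ldots,N$, listed by decreasing
priority, generate packets according to independent Poisson processes of
rate $\lambda>0$. Each stream has at most one packet in the system: a new
packet replaces the old one, whether that one is waiting or in service. The
server always works on the packet of highest priority present, and a packet
interrupted by a higher stream waits in its buffer. Service times are
independent and exponential with rate $\mu>0$. By memorylessness, we may
represent the server by an independent Poisson process of \emph{ticks} of
rate $\mu$. At each tick, the packet in service, if any, is delivered.

We fix $0\leq i\leq N-1$ and call stream $i+1$ the \emph{tagged} stream. If
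$U(t)$ is the generation time of its last packet delivered by time $t$, its
age and average age are
\begin{equation}
\Delta(t)=t-U(t),\qquad
\overline{\Delta}_i=\lim_{T\to\infty}\frac1T\int_0^T\Delta(t)\,dt.
\end{equation}
The total average age is the sum of $\overline{\Delta}_i$ over $i$.

\section{Theoretical Analysis}
\subsection{Preliminaries}
We need three standard facts.

\emph{1) Steady state.} Extend the Poisson processes to the whole time
axis. Call a \emph{reset} a run of $2N$ consecutive events made of one
arrival from each stream followed by $N$ ticks. The state after a reset,
ages included, does not depend on earlier events. Disjoint unit intervals
contain a reset independently and with the same positive probability, so
resets occur arbitrarily far in the past and in the future. Running the
system from the last reset makes its state a time-invariant function of the
past of the Poisson processes, hence stationary and ergodic. A system
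started at time $0$ in any state agrees with this version after the next
reset. We therefore work with the stationary version, and Birkhoff's
ergodic theorem gives
\begin{equation}
\overline{\Delta}_i=\E[\Delta(0)]\quad\text{almost surely.}
\label{erg}
\end{equation}

\emph{2) The higher streams.} As in \cite{MAE}, let $q(t)$ be the number of
packets of streams $1,\ldots,i$ in the system. It is determined by the
ticks and the arrivals of those streams, so it is independent of the tagged
arrivals. It is a birth--death chain that jumps from $k$ to $k+1$ at rate
$b_k=(i-k)\lambda$, and from $k\geq1$ to $k-1$ at each tick. Its stationary
law satisfies $\mu\pi_{k+1}=b_k\pi_k$, that is,
\begin{equation}
\pi_k=\pi_0\frac{\lambda^k\,i!}{\mu^k(i-k)!},\qquad
\sum_{k=0}^{i}\pi_k=1.
\label{pi}
\end{equation}
We write $S_k=\pi_k+\cdots+\pi_i=P(q(0)\geq k)$.

\emph{3) Mean count equals rate times mean time.} Let
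$0\leq\tau_1\leq\tau_2$ be stopping times, and let $L_k$ be the time that
$q$ spends in state $k$ during $(\tau_1,\tau_2]$. Counting over this
interval,
\begin{equation}
\begin{aligned}
\E[\#\{\text{ticks that find } q=k\}]&=\mu\,\E[L_k],\\
\E[\#\{\text{jumps } k\to k+1\}]&=b_k\,\E[L_k].
\end{aligned}
\label{rate}
\end{equation}
Indeed, if $Z$ is one of our Poisson processes and $r$ is its rate, then
$\E\int_0^\infty H\,dZ=r\,\E\int_0^\infty H\,dt$ for every left-continuous
$H\geq0$ adapted to their joint history, the value $+\infty$ being allowed
\cite[Ch.~II]{Bremaud}. For the ticks, take
$H(t)=\ind{\tau_1<t\leq\tau_2,\ q(t^-)=k}$. For the arrivals of each higher
stream, multiply $H$ by the indicator that this stream has no packet at
$t^-$, and add the results.

\subsection{Average age calculation}
Split the mean age according to the state of the chain:
\begin{equation}
v_k=\E[\Delta(0)\,\ind{q(0)=k}],\qquad 0\leq k\leq i.
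\label{defv}
\end{equation}
These are the quantities denoted by $\overline{v}_{k0}$ in \cite{MAE}. Let
$\sigma$ be the first time at which a tagged packet generated after time
$0$ is delivered. This stopping time is finite, since any reset after time
$0$ delivers such a packet.

\begin{proposition}
\label{occupation}
For $0\leq k\leq i$, $v_k$ is the mean time that $q$ spends in state $k$
during $(0,\sigma]$.
\end{proposition}
\begin{IEEEproof}
Tagged deliveries occur in order of generation. Hence, for $t\geq0$, the
conditions $\Delta(t)\geq t$, $U(t)\leq0$ and $t<\sigma$ are equivalent.
Since $(\Delta(0),q(0))$ and $(\Delta(t),q(t))$ have the same law,
\begin{align*}
v_k&=\int_0^\infty P(\Delta(0)\geq t,\ q(0)=k)\,dt\\
&=\int_0^\infty P(t<\sigma,\ q(t)=k)\,dt,
\end{align*}
which is the stated mean time.
\end{IEEEproof}

We can now prove \cite[Theorem~2]{MAE}, which we write in terms of
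(\ref{pi}).\footnote{The recursion printed in \cite[eq.~(17)]{MAE} has
$\mu$ where $\mu^{j+1}$ is needed in the denominator of the $j$th summand,
so as printed it holds only for $\mu=1$. Our (\ref{rec}) is the correct
form, and it is the one derived in the proof there \cite[eq.~(19)]{MAE}.
The numerical results of \cite{MAE} use $\mu=1$ and are unaffected.} The
last assertion, (\ref{explicit}), is an addition to their statement.

\begin{theorem}
\label{main}
In the model of Section II, for all $\lambda,\mu>0$ and $0\leq i\leq N-1$,
the average age is $\overline{\Delta}_i=\sum_{k=0}^{i}v_k$, where
\begin{align}
v_k&=\frac{(i-k+1)\lambda}{\mu}\,v_{k-1}+\frac{S_k}{\mu},
\qquad 1\leq k\leq i,\label{rec}\\
v_0&=\frac1\mu+\sum_{j=0}^{i}\frac{\mu^j\pi_j}{a_0a_1\cdots a_j}.
\label{start}
\end{align}
Here $a_0=\lambda$ if $i=0$, while for $i\geq1$,
\begin{equation*}
a_h=\begin{cases}
\lambda+\mu, & h=i,\\
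(i-h+1)\lambda+\mu-\frac{(i-h)\lambda\mu}{a_{h+1}}, & 0<h<i,\\
(i+1)\lambda-\frac{i\lambda\mu}{a_1}, & h=0.
\end{cases}
\end{equation*}
Moreover,
\begin{equation}
v_0=\frac1\mu+\frac{\pi_0}{\lambda},\qquad
\overline{\Delta}_i=\frac1\lambda+\frac1\mu\sum_{k=0}^{i}\frac{S_k^2}{\pi_k}.
\label{explicit}
\end{equation}
\end{theorem}
\begin{IEEEproof}
By (\ref{erg}) and (\ref{defv}), $\overline{\Delta}_i=\sum_k v_k$. We
compute each $v_k$ as the mean time given by Proposition~\ref{occupation}.

\emph{States $k\geq1$.} The chain moves by unit steps, and $q(\sigma)=0$
because a tagged packet is delivered at $\sigma$. Therefore, during
$(0,\sigma]$,
\begin{equation*}
\#\{k\to k-1\}=\#\{k-1\to k\}+\ind{q(0)\geq k}.
\end{equation*}
Taking means with (\ref{rate}) gives $\mu v_k=b_{k-1}v_{k-1}+S_k$, which is
(\ref{rec}).

\emph{State $0$.} Let $\alpha$ be the time of the first tagged arrival
after $0$. It is exponential and independent of $q$, so the mean time in
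state $0$ during $(0,\alpha]$ is
$\int_0^\infty e^{-\lambda t}\pi_0\,dt=\pi_0/\lambda$. The packet that
arrives at $\alpha$ is kept when preempted and can only be replaced by a
newer one. Thus $\sigma$ is the first tick after $\alpha$ that finds $q=0$.
As $(\alpha,\sigma]$ contains exactly one such tick, (\ref{rate}) shows
that the mean time in state $0$ during $(\alpha,\sigma]$ is $1/\mu$. Hence
$v_0=1/\mu+\pi_0/\lambda$.

All the $v_k$ are now determined and finite. It only remains to write the
answer in the two stated forms.

\emph{The form (\ref{explicit}).} Dividing (\ref{rec}) by
$\pi_k=b_{k-1}\pi_{k-1}/\mu$ gives
$v_k/\pi_k=v_{k-1}/\pi_{k-1}+S_k/(\mu\pi_k)$. Since $S_0=1$, it follows
that
\begin{equation*}
v_k=\pi_k\Big(\frac1\lambda+\frac1\mu\sum_{m=0}^{k}\frac{S_m}{\pi_m}\Big),
\end{equation*}
and summing over $k$ yields (\ref{explicit}).

\emph{The form (\ref{start}).} We check that the sum in (\ref{start})
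equals $\pi_0/\lambda$. Put $c_0=a_0$ and $c_h=a_h-\mu$ for $h\geq1$. The
definition of the $a_h$ reads
\begin{equation*}
c_i=\lambda,\qquad c_h=\lambda+\frac{b_h}{a_{h+1}}\,c_{h+1}\quad(0\leq h<i),
\end{equation*}
so all $c_h$ and $a_h$ are positive. The summands $t_j$ of (\ref{start})
satisfy $t_{j+1}=t_jb_j/a_{j+1}$. Hence
$\lambda t_j=c_jt_j-c_{j+1}t_{j+1}$ for $j<i$, and $\lambda t_i=c_it_i$.
The sum telescopes to $\lambda\sum_jt_j=c_0t_0=\pi_0$.
\end{IEEEproof}

\section{Numerical Results}
This section is a check and plays no part in the proof. With
$\rho=\lambda/\mu$, formula (\ref{explicit}) gives, for the two highest
streams,
\begin{equation*}
\overline{\Delta}_0=\frac1\lambda+\frac1\mu,\qquad
\overline{\Delta}_1=\frac1\lambda+\frac1\mu\Big(1+\rho+\frac{\rho}{1+\rho}\Big).
\end{equation*}
The first value is the known age of the preemptive M/M/1/1 queue \cite{YK}.
Table~\ref{check} evaluates the total average age at the three operating
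points listed in \cite[Table~II]{MAE}. In each case, the result is within
$0.01$ of the reported value.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
$N$ & $\lambda$ & From (\ref{explicit}) & Reported in \cite{MAE}\\
\hline
$3$ & $0.62$ & $12.187$ & $12.18$\\
$5$ & $0.3$ & $32.995$ & $33$\\
$8$ & $0.16$ & $81.699$ & $81.7$\\
\hline
\end{tabular}
\caption{Total average age for $\mu=1$}
\label{check}
\end{table}

The term $k=0$ of (\ref{explicit}) also shows that
$\overline{\Delta}_i\geq1/(\mu\pi_0)\geq i!\,\rho^i/\mu$. From the third
stream onward, the age thus grows at least quadratically in $\lambda$ for
fixed $\mu$. This is consistent with the cost of buffering at high arrival
rates that was observed numerically in \cite{MAE}.

\section{Conclusion}
We have reproved the average age formula of \cite{MAE} for Poisson streams
of equal rate with individual buffers and an exponential server under
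preemptive priorities. Once its terms are seen as mean occupation times
before the first fresh delivery, the recursion is a count of crossings, and
its initial value comes from waiting for one arrival and then for one
usable tick. The continued fractions are needed only to match the original
statement, and the average age can be computed from (\ref{explicit})
without them.

\end{document}
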